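# THE NOISE EXPONENT: HOW FAST CAN AGGREGATION NOISE DESTROY A COMMON IMPROVEMENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server step may help every client, or most of them, until noise is added to it. We ask how much of the probability of such an outcome can be lost when the noise is multiplied by $t\ge1$. The answer is governed by the statistical dimension $\Delta$ of the cone generated by the client gradients. For every spherically symmetric noise law, and every success criterion that is monotone in the clients' first-order gains, at least a fraction $t^{-\Delta}$ of the probability survives. The only assumption is that the model dimension exceeds the rank $k$ of the gradients by at least two. Conversely, for every client population, the best valid exponent is at least $\Delta/(1+\sqrt{1-\Delta/k})^2\ge\Delta/4$. Both bounds are asymptotically attained at every ratio $\Delta/k$. The upper bound follows from a monotonicity formula: if a set is stable under adding a convex cone $C$, then its volume in a ball of radius $r$, divided by $r^{\delta(C)}$, is nondecreasing. Here $\delta(C)$ is the statistical dimension of $C$. We also show that a Gaussian vector conditioned on helping every client has a mean of squared length between $\Delta/2$ and $2\Delta$.

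## 1 INTRODUCTION

In a round of federated learning, $n$ clients report gradients $g_1,\dots,g_n\in\mathbb R^d$. The server moves against a noisy average $u=\bar g+\sigma\zeta$, and client $i$ gains to first order when $\langle g_i,u\rangle>0$.

Anonymous (2026) studies this round through the *agreement cone*, the set of steps from which all clients gain. That work attaches two numbers to the cone. Its volume $\alpha$ is the probability of unanimous gain when the noise is infinitely large. The statistical dimension $\Delta$ of the cone generated by the gradients serves as a computable stand-in for $\alpha$. No guarantee on client outcomes is stated in terms of $\Delta$, and it is set aside when the agreement cone is empty.

A server usually has to compare two finite noise levels. It may shrink the batches, or tighten a privacy budget. Let $S(\sigma)$ be the probability of a good round at noise level $\sigma$. How much smaller than $S(\sigma)$ can $S(2\sigma)$ be?

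For Gaussian noise, comparing densities on the span of the gradients gives $S(t\sigma)\ge t^{-k}S(\sigma)$, where $k$ is their rank. This ignores how well the clients agree, since nearly identical gradients can have full rank. We prove

$$S(t\sigma)\ \ge\ t^{-\Delta}\,S(\sigma)\qquad\text{for all }t\ge1, \tag{1}$$

and we show that no population admits an exponent below $\Delta/4$. So $\Delta$ measures sensitivity to noise, whether or not a common descent direction exists. Our contributions are the following.

- We prove a monotonicity formula in which the statistical dimension of a cone is an exponent of volume growth (Theorem 3). It rests on an explicit cone-valued vector field with constant divergence (Lemma 2).
- We deduce (1) for all spherically symmetric noise and all monotone criteria, and we prove a lower bound for every population (Theorem 4). Both bounds are asymptotically sharp (Proposition 7).
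- We show that the single criterion "every client gains" already forces an exponent of order $\Delta$, whenever it can be met (Theorem 5).
- We show that $\Delta$ determines, within a factor of two, the squared length of the Gaussian centroid of the agreement cone. This locates the noise level beyond which $\alpha$ describes the round (Theorem 6).

## 2 RELATED WORK

**Common descent and conic geometry:** Hu et al. (2022) compute common descent directions for federated clients. Anonymous (2026) introduces the cone statistics and the noise model used here. Statistical dimension was defined by Amelunxen et al. (2014) to locate phase transitions for randomly rotated cones. Recently, Fu et al. (2026) proved log-concavity of the conic intrinsic volumes, and Kabluchko (2026) showed that circular cones are extremal for several functionals at fixed statistical dimension. Our lower bound uses an elementary concavity property in the same spirit, and circular cones are again extremal. The centroid in Theorem 6 differs from the mean projection that Kabluchko studies.

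**Measures of dilated sets:** The S-inequality (Latała & Oleszkiewicz, 1999) and the B-theorem (Cordero-Erausquin et al., 2004) concern Gaussian measures of dilates of symmetric convex sets. Anti-concentration bounds in terms of the Gaussian width of the facet normals (arXiv:2612.24214) are additive, so they say little about rare events.

We know of two general multiplicative bounds for our question. One is the exponent $k$ above. The other is the exponent $\log(1/\alpha)$ for unanimous gain under Gaussian noise, which follows from log-concavity in $1/\sigma$ (Prékopa, 1973). One always has $\Delta\le k$ and $\Delta\le2\log(1/\alpha)$ (see Courtade, 2026, Lemma 6), and both older exponents can exceed $\Delta$ by an unbounded factor. Similarly, the Gaussian form of the level-one inequality (Talagrand, 1996) bounds the squared length of the centroid by $2\log(1/\alpha)$, with no converse. To our knowledge, neither the monotonicity formula nor our two-sided estimates were known.

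**Methods:** Proving volume growth by applying the divergence theorem to a well-chosen field is classical for minimal surfaces (see Brendle, 2020). The kernel in our field is the endpoint case $s=1$ of the extension kernel of Caffarelli & Silvestre (2007). Theorem 6 uses Föllmer's drift (see Lehec, 2013), which Eldan (2018) also combines with the Gaussian width of a set of gradients.

## 3 PROBLEM SETUP

### 3.1 Cones

Throughout, $Z$ is a standard Gaussian vector and $B$ is the open unit ball of $\mathbb R^k$. For a closed convex cone $C\subseteq\mathbb R^k$, let $\Pi_C$ be the metric projection, $C^\circ$ the polar cone, and $\delta(C)=\mathbb E|\Pi_CZ|^2$ the statistical dimension. Moreau's decomposition gives

$$|z|^2=\operatorname{dist}(z,C)^2+\operatorname{dist}(z,C^\circ)^2,\qquad \langle z,\Pi_Cz\rangle=|\Pi_Cz|^2=\operatorname{dist}(z,C^\circ)^2. \tag{2}$$

A function $\phi$ is *$C$-increasing* if $\phi(z+c)\ge\phi(z)$ for all $z$ and all $c\in C$.

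The gradients $g_i$ are nonzero, and we identify their span with $\mathbb R^k$. Put

$$K=\operatorname{cone}\{g_1,\dots,g_n\},\qquad C=\{v\in\mathbb R^k:\langle g_i,v\rangle\ge0\ \text{for all }i\}=-K^\circ. \tag{3}$$

Within the span, the agreement cone is $-\operatorname{int}C$. Its two statistics are

$$\alpha=\mathbb P[Z\in C],\qquad \Delta=\delta(K)=\mathbb E\operatorname{dist}(Z,C)^2=k-\delta(C). \tag{4}$$

### 3.2 Scores and the noise exponent

The aggregate is $u=\bar g+\sigma\zeta$, where $\bar g=\sum_ip_ig_i$ for a probability vector $p$, and $\zeta$ is spherically symmetric in $\mathbb R^d$.

A *score* is a bounded Borel function $\phi:\mathbb R^d\to[0,\infty)$ such that $\phi(u')\ge\phi(u)$ whenever $\langle g_i,u'\rangle\ge\langle g_i,u\rangle$ for all $i$. Examples are:

- the indicator that every client gains;
- the indicator that a majority gains;
- the indicator that each client's gain exceeds its own threshold;
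- the fraction of clients that gain.

A score depends only on the projection of $u$ onto $\mathbb R^k$, and it is $C$-increasing there. We write $S(\sigma)=\mathbb E\phi(\bar g+\sigma\zeta)$. For the first example with Gaussian noise, we write $P(\sigma)$ instead.

The *noise exponent* $\kappa$ of the population is the least $a\ge0$ such that $\sigma^aS(\sigma)$ is nondecreasing on $(0,\infty)$ for every score, every choice of weights and every spherically symmetric $\zeta$.

## 4 A MONOTONICITY FORMULA

Upper bounds on $\kappa$ can be certified by vector fields with values in the cone. In this section, $C\subseteq\mathbb R^k$ is any closed convex cone.

**Lemma 1 (Certificates)** *Let $\lambda\in[0,k]$. Suppose $W:\overline B\to C$ is continuous, is locally Lipschitz in $B$, and satisfies $\operatorname{div}W\ge\lambda$ a.e. in $B$ and $\langle W(z),z\rangle\le1$ on $\partial B$.*

*(i) For every locally bounded, Borel, $C$-increasing $\phi\ge0$ and every $x$, the function $r\mapsto r^{-\lambda}\int_{x+rB}\phi$ is nondecreasing.*

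*(ii) If $C$ is the cone (3) and $d\ge k+2$, then $\kappa\le k-\lambda$.*

The natural candidate is $W=\Pi_C$. It satisfies the boundary condition, and its divergence has average $\delta(C)$. But its divergence vanishes in the interior of $C^\circ$. The next lemma shows that one particular heavy-tailed smoothing makes the divergence exactly constant, without changing the boundary values.

**Lemma 2 (A field of constant divergence)** *Let $T$ be independent of $Z$, with $\mathbb P[T\le s]=e^{-1/(2s)}$ for $s>0$. Define*

$$W(z)=\mathbb E\,\Pi_C\Big(z+\sqrt{(1-|z|^2)\,T}\;Z\Big),\qquad |z|\le1. \tag{5}$$

*Then $W:\overline B\to C$ is continuous, is continuously differentiable in $B$, equals $\Pi_C$ on $\partial B$, and satisfies $\operatorname{div}W=\delta(C)$ throughout $B$.*

For the half-line $C=[0,\infty)$, formula (5) gives $W(z)=(1+z)/2$. In general, (2) gives $\langle W(z),z\rangle=|\Pi_Cz|^2\le1$ on $\partial B$. Lemmas 1 and 2 therefore yield our main geometric result.

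**Theorem 3 (Monotonicity formula)** *Let $C\subseteq\mathbb R^k$ be a closed convex cone, and let $A$ be a Borel set with $A+C\subseteq A$. For every $x\in\mathbb R^k$,*

$$r\ \longmapsto\ \frac{\operatorname{vol}\big(A\cap(x+rB)\big)}{r^{\delta(C)}} \tag{6}$$

*is nondecreasing. The same holds with $\int_{x+rB}\phi$ in the numerator, for every locally bounded, Borel, $C$-increasing $\phi\ge0$.*

The set $A$ need not be convex, and the center $x$ is arbitrary. When $C$ is a subspace, the formula can be checked on each parallel slice, and the exponent $\dim C$ is optimal. Theorem 3 extends this to all convex cones. For example, the exponent is $k/2$ for every coordinatewise increasing subset of $\mathbb R^k$.

## 5 THEORETICAL ANALYSIS

We first bound the noise exponent from both sides. We then treat unanimous gain, first at its most sensitive noise level and then at high noise. Proofs are in Appendix A.

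### 5.1 The statistical dimension fixes the exponent within a factor of four

**Theorem 4 (Noise exponent)** *If $d\ge k+2$, then every client population satisfies*

$$\frac\Delta4\ \le\ \frac{\Delta}{\big(1+\sqrt{1-\Delta/k}\,\big)^2}\ \le\ \kappa\ \le\ \Delta. \tag{7}$$

*The lower bound holds even if only Gaussian noise is allowed.*

The upper bound is (1). It requires no alignment of $\bar g$, no moments of $\zeta$, and no common descent direction. The condition on $d$ holds whenever the model has at least two more parameters than there are clients.

For Gaussian noise that condition can be dropped, by appending two coordinates. Applying (1) to threshold scores then gives an inequality for Gaussian distribution functions. If $\xi\sim\mathcal N(0,G)$ with $G_{ij}=\langle g_i,g_j\rangle$, then

$$\mathbb P[\xi_i\le ta_i\ \forall i]\ \le\ t^{\Delta}\,\mathbb P[\xi_i\le a_i\ \forall i]\qquad(a\in\mathbb R^n,\ t\ge1). \tag{8}$$

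The Gaussian case can also be derived by the interpolation argument of Pitt (1982), applied to $\phi$ and $|\Pi_C|^2$. That route does not give Theorem 3, because the uniform law on a ball is not a mixture of Gaussians.

### 5.2 Unanimous gain is already this sensitive

The lower bound in Theorem 4 uses a score built from the distance to $C$. At the price of a smaller constant, we can use unanimous gain itself.

**Theorem 5 (Unanimous gain)** *Suppose $\alpha>0$. There are client weights with $\bar g\in\operatorname{int}C$, and a noise level $\sigma$, at which*

$$-\frac{d\log P(\sigma)}{d\log\sigma}\ \ge\ (3-2\sqrt2)\,\Delta. \tag{9}$$

By Theorem 4, the left side is at most $\Delta$ for all weights and noise levels. Its supremum is therefore between $\Delta/6$ and $\Delta$ for every population that admits common descent.

### 5.3 When noise dominates

As $\sigma\to\infty$, $P(\sigma)$ tends to $\alpha$. The first correction is determined by the centroid $b=\mathbb E[Z\mid Z\in C]$.

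**Theorem 6 (Centroid and statistical dimension)** *Suppose $\alpha>0$. Then*

$$\tfrac12\Delta\ \le\ |b|^2\ \le\ 2\Delta, \tag{10}$$

*and the constant $\frac12$ is optimal. Moreover, for all weights and all $\sigma>0$,*

$$\frac{\langle b,\bar g\rangle}{\sigma}-\frac{|\bar g|^2}{2\sigma^2}\ \le\ \log\frac{P(\sigma)}{\alpha}\ \le\ \frac{\langle b,\bar g\rangle}{\sigma}. \tag{11}$$

Hence $P(\sigma)/\alpha$ is close to $1$ once $\sigma\gg\sqrt\Delta\,|\bar g|$, however small $\alpha$ is. This scale is correct for every population. Indeed $b\in K$, so some weights make $\bar g$ parallel to $b$. For those weights, (10), (11) and $\Delta\ge\frac12$ give $P(\sigma)\ge1.1\,\alpha$ at $\sigma=3\sqrt\Delta\,|\bar g|$.

## 6 SHARPNESS AND AN EXAMPLE

**Proposition 7 (Sharpness)**

*(i) For all integers $1\le j<k$ and every $\eta>0$, there is a population of rank $k$ with $\alpha>0$ and $\Delta\le j+\frac12+\eta$ such that, under equal weights, $P(2\sigma)\le2^{-j+\eta}P(\sigma)$ for some $\sigma$. In particular, $\kappa\ge j-\eta$.*

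*(ii) For every $\rho\in(0,1)$, there are populations with $d\ge k+2$, $k\to\infty$, $\Delta/k\to\rho$ and $\kappa/\Delta\to(1+\sqrt{1-\rho})^{-2}$.*

*(iii) For $k=1$ and $d=2$, no finite exponent is valid.*

So both bounds on $\kappa$ in (7) are asymptotically attained at every ratio $\Delta/k$. Letting $\rho\to0$ shows that the constant $1/4$ is optimal as well. Part (iii) shows that the hypothesis $d\ge k+2$ cannot be weakened to $d\ge k+1$.

**A numerical reading:** The training runs of Anonymous (2026) have $n=20$ and $\Delta\approx9$. For linearly independent updates with $\Delta=9$, Theorem 4 gives $2.9\le\kappa\le9$. Raising the noise by 10% then preserves at least $1.1^{-9}\approx42\%$ of every expected score. The rank exponent guarantees only about $15\%$.

## 7 CONCLUSION

The statistical dimension of the gradient cone bounds the exponent at which noise erodes any monotone measure of client benefit. The bound is tight within a factor of four for every population. The reason is geometric: sets that are stable under a cone grow in volume at least as fast as a space whose dimension is the statistical dimension of that cone.

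**Limitations and future work:** Our scores use first-order gains in a single round, and we report no training experiments. For finite steps, Theorem 3 applies to the margin cone of Anonymous (2026) when the noise has a radially nonincreasing density, but the resulting exponent depends on $d$. We do not claim that the constant in (9) or the upper constant in (10) is optimal.

## A PROOFS

We use three published results.

- **Marginals** (Prékopa, 1973). Integrating a log-concave function over some of its variables leaves a log-concave function of the others.
- **Contraction** (Caffarelli, 2000; see also Fathi et al., 2020). Let a probability measure $\mu$ have a log-concave density, possibly vanishing, with respect to the standard Gaussian measure. Then there is a convex function whose gradient $\Gamma$ is 1-Lipschitz and satisfies $\Gamma(Z)\sim\mu$.
- **Cocoercivity** (Baillon & Haddad, 1977). A 1-Lipschitz gradient $\Gamma$ of a convex function satisfies $\langle\Gamma(z)-\Gamma(z'),z-z'\rangle\ge|\Gamma(z)-\Gamma(z')|^2$.

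### A.1 Proof of Lemma 1

**(i)** First let $\phi$ be smooth. It is $C$-increasing and $W$ takes values in $C$, so $\langle\nabla\phi,W\rangle\ge0$. Hence $\operatorname{div}(\phi W)\ge\lambda\phi$ a.e. Apply the divergence theorem on $sB$ and let $s\uparrow1$. By continuity of $W$,

$$\lambda\int_B\phi\ \le\ \int_{\partial B}\phi(z)\langle W(z),z\rangle\ \le\ \int_{\partial B}\phi .$$

The function $z\mapsto\phi(x+rz)$ is also $C$-increasing. For it, this inequality reads $\lambda M(r)\le rM'(r)$, where $M(r)=\int_{x+rB}\phi$. So $r^{-\lambda}M(r)$ is nondecreasing.

For general $\phi$, convolve with nonnegative, compactly supported mollifiers. The results are smooth, nonnegative and $C$-increasing, and they converge to $\phi$ in $L^1_{\rm loc}$. Monotonicity passes to the limit.

**(ii)** Choose a subspace of dimension $k+2$ that contains the span of the gradients. The projection of $\zeta$ onto it is spherically symmetric. It therefore has the law of $R\theta$, with $R\ge0$ independent of a uniform point $\theta\in\mathbb S^{k+1}$.

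For $m>k$, the first $k$ coordinates of a uniform point of $\mathbb S^{m-1}$ have density proportional to $(1-|z|^2)^{(m-k-2)/2}$ on $B$. For $m=k+2$ this density is constant. So the projection of $\zeta$ onto $\mathbb R^k$ has the law of $RU$, with $U$ uniform in $B$ and independent of $R$. For fixed $R>0$,

$$\sigma^{k-\lambda}\,\mathbb E_U\,\phi(\bar g+\sigma RU)=\frac{R^{\lambda-k}}{\operatorname{vol}B}\,(\sigma R)^{-\lambda}\int_{\bar g+\sigma RB}\phi .$$

This is nondecreasing in $\sigma$ by (i). For $R=0$, the left side is $\sigma^{k-\lambda}\phi(\bar g)$, which is also nondecreasing. Averaging over $R$ finishes the proof. ∎

### A.2 Proof of Lemma 2

**Values and boundary values.** The density of $T$ is $e^{-1/(2s)}/(2s^2)$, so $\mathbb E\sqrt T<\infty$. Since $\Pi_C$ is 1-Lipschitz, $W$ is well defined and continuous on $\overline B$. It takes values in $C$ because $C$ is closed and convex. It equals $\Pi_C$ when $|z|=1$.

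**The heat flow of the projection.** For $t>0$ put

$$w(z,t)=\mathbb E\,\Pi_C(z+\sqrt t\,Z),\qquad h(z,t)=\operatorname{div}_zw(z,t).$$

Both are smooth. The map $\Pi_C$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,C^\circ)^2$. So $w(\cdot,t)$ is a gradient, and its componentwise Laplacian equals $\nabla h$. The heat equation becomes

$$\partial_tw=\tfrac12\nabla h. \tag{12}$$

Almost everywhere, the Jacobian of $\Pi_C$ is symmetric with eigenvalues in $[0,1]$. Moreover,

$$h=\mathbb E\big[(\operatorname{div}\Pi_C)(z+\sqrt tZ)\big],\qquad \nabla h=t^{-1/2}\,\mathbb E\big[Z\,(\operatorname{div}\Pi_C)(z+\sqrt tZ)\big].$$

It follows that

$$\|D_zw\|_{\rm op}\le1,\qquad0\le h\le k,\qquad|\nabla h|\le k/\sqrt t. \tag{13}$$

Since $\Pi_C$ is positively homogeneous, $h(z,t)=h(z/\sqrt t,1)$. Together with Gaussian integration by parts and (2), this gives

$$\langle z,\nabla h\rangle=-2t\,\partial_th,\qquad \lim_{t\to\infty}h(z,t)=h(0,1)=\mathbb E\langle Z,\Pi_CZ\rangle=\delta(C). \tag{14}$$

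**The divergence.** Write $q=1-|z|^2$, so that $W(z)=\mathbb E\,w(z,qT)$. By (12), the Jacobian of $z\mapsto w(z,qT)$ is $D_zw-T\,(\nabla h)\,z^\top$, evaluated at $(z,qT)$. By (13), its norm is at most $1+k\sqrt{T/q}$. This bound is integrable, uniformly for $z$ in compact subsets of $B$. So $W$ is continuously differentiable in $B$, and we may differentiate under the expectation.

Fix $z\in B$ and let $f(s)=h(z,qs)$. By (14), $\langle z,\nabla h(z,qs)\rangle=-2sf'(s)$. Therefore

$$\begin{aligned}
\operatorname{div}W(z)&=\mathbb E\big[f(T)+2T^2f'(T)\big]\\
&=\int_0^\infty\Big(\frac{f(s)}{2s^2}+f'(s)\Big)e^{-1/(2s)}\,ds\\
&=\Big[f(s)\,e^{-1/(2s)}\Big]_{0}^{\infty}=\delta(C).
\end{aligned}$$

The last step uses the boundedness of $f$ near $0$ and the limit in (14). ∎

### A.3 Proof of Theorem 4

**Upper bound.** Lemma 1(ii) and Lemma 2 give $\kappa\le k-\delta(C)=\Delta$.

**Lower bound.** For $x,y>0$ define

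$$J(x,y)=(2\pi)^{-k/2}\int_{\mathbb R^k}\exp\Big(-\frac{\operatorname{dist}(z,C^\circ)^2}{2x}-\frac{\operatorname{dist}(z,C)^2}{2y}\Big)\,dz .$$

Both distances are convex and nonnegative. The function $(r,x)\mapsto r^2/x$ is jointly convex, and it increases in $r\ge0$. So the integrand is log-concave in $(z,x,y)$, and $J$ is log-concave by Prékopa's theorem.

Rescaling $z$ shows that $J$ is homogeneous of degree $k/2$. Thus $J^{2/k}$ is positive, quasi-concave and homogeneous of degree one, and hence concave. Put $\psi(y)=J(1,y)^{2/k}$. By (2) and (4), $\psi(1)=1$ and $\psi'(1)=\Delta/k$. For $0<y<1$, concavity gives

$$\psi'(y)\ge\Delta/k,\qquad\psi(y)\le1-(1-y)\Delta/k. \tag{15}$$

Take Gaussian noise and the score whose restriction to $\mathbb R^k$ is $\phi(z)=\exp(-\frac12\operatorname{dist}(z-\bar g,C)^2)$. It is $C$-increasing because $C+C\subseteq C$. By (2), $S(\sigma)=J(1,y)$ with $y=1/(1+\sigma^2)$. Since $dy/d\log\sigma=-2y(1-y)$, (15) gives

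$$\kappa\ \ge\ -\frac{d\log S}{d\log\sigma}=k\,y(1-y)\frac{\psi'(y)}{\psi(y)}\ \ge\ \frac{\Delta\,y(1-y)}{1-(1-y)\Delta/k}.$$

Let $s=\sqrt{1-\Delta/k}$. If $s>0$, choose $y=s/(1+s)$. The denominator is then $s$, and the right side equals $\Delta/(1+s)^2$. If $s=0$, the right side is $\Delta(1-y)$, and we let $y\downarrow0$. ∎

### A.4 Proof of Theorem 5

Let $Q(x)=\mathbb P[x+Z\in C]$, so that $P(\sigma)=Q(\bar g/\sigma)$. Let $\mu_x$ be the law of $x+Z$ conditioned on lying in $C$, and let $m(x)\in\operatorname{int}C$ be its mean. Differentiating the Gaussian density gives

$$\nabla\log Q(x)=m(x)-x\ \in\ K. \tag{16}$$

The inclusion holds because $Q$ is $C$-increasing and $K=-C^\circ$.

**Lemma 8** *If $\alpha>0$, then for every $x\in\mathbb R^k$, with $m=m(x)$,*

$$k-\operatorname{tr}\operatorname{Cov}(\mu_x)=|m|^2-\langle m,x\rangle,\qquad \Delta\le2|m|^2-\langle m,x\rangle. \tag{17}$$

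*Proof.* Write $v=\operatorname{tr}\operatorname{Cov}(\mu_x)$. Because $C$ is a cone,

$$\int_Ce^{-|tz-x|^2/2}\,dz=t^{-k}\int_Ce^{-|z-x|^2/2}\,dz\qquad(t>0).$$

Differentiating at $t=1$ gives $\int\langle z,z-x\rangle\,d\mu_x=k$. That is, $v+|m|^2-\langle m,x\rangle=k$, which is the first claim.

The density of $\mu_x$ with respect to the Gaussian measure is proportional to $e^{\langle x,z\rangle}\mathbf 1_C(z)$, which is log-concave. Let $\Gamma$ be the map given by the contraction theorem. Apply cocoercivity to two independent copies of $Z$ and take expectations. This gives $\mathbb E\langle\Gamma(Z),Z\rangle\ge v$. Since $\Gamma(Z)\in C$ almost surely,

$$\Delta\le\mathbb E|Z-\Gamma(Z)|^2\le k+(v+|m|^2)-2v=2|m|^2-\langle m,x\rangle.\qquad∎$$

Now let $x$ maximize $\log Q(x)-|x|^2/(2\sqrt2)$. A maximizer exists because $\log Q$ is continuous and nonpositive. By (16),

$$m(x)-x=x/\sqrt2 .$$

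Hence $x\in K\cap\operatorname{int}C$. In particular $x\ne0$, and $x=\bar g/\sigma$ for some client weights and some $\sigma>0$. Substituting $m=(1+1/\sqrt2)x$ into (17) gives

$$\Delta\le\Big(2+\frac3{\sqrt2}\Big)|x|^2=(3+2\sqrt2)\,\frac{|x|^2}{\sqrt2}.$$

Finally,

$$-\frac{d\log P}{d\log\sigma}=\langle x,\nabla\log Q(x)\rangle=\frac{|x|^2}{\sqrt2}\ \ge\ (3-2\sqrt2)\,\Delta.\qquad∎$$

### A.5 Proof of Theorem 6

**The lower bound in (10).** This is Lemma 8 at $x=0$, since $m(0)=b$. Also, $b\in K$ by (16).

**The upper bound in (10).** Fix $\varepsilon>0$ and define

$$\phi_\varepsilon(z)=\varepsilon+\mathbb P[z+\varepsilon Z\in C],\qquad \ell(t,z)=\log\mathbb E\,\phi_\varepsilon(z+\sqrt{1-t}\,Z)\quad(0\le t\le1).$$

Every spatial derivative of $\ell$ is bounded. We have $\nabla\ell\in K$, because $\ell(t,\cdot)$ is $C$-increasing. The heat equation gives

$$\partial_t\ell+\tfrac12\operatorname{tr}\nabla^2\ell+\tfrac12|\nabla\ell|^2=0. \tag{18}$$

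Let $\beta$ be a Brownian motion in $\mathbb R^k$, and solve $dX_t=d\beta_t+\nabla\ell(t,X_t)\,dt$ with $X_0=0$. Put $v_t=\nabla\ell(t,X_t)$ and $H_t=-\nabla^2\ell(t,X_t)$. Differentiate (18) once and twice in space, and apply Itô's formula. This shows that $dv_t=-H_t\,d\beta_t$ and that $H_t-\int_0^tH_s^2\,ds$ is a martingale.

Set $a(t)=\mathbb E|v_t|^2$ and $c(t)=\mathbb E\operatorname{tr}H_t$. Then

$$a'(t)=c'(t)=\mathbb E\operatorname{tr}H_t^2\ge0,\qquad \mathbb E\langle v_s,v_t\rangle=a(s\wedge t),\qquad\mathbb E\langle-\beta_1,v_t\rangle=\int_0^tc(s)\,ds .$$

The vector $Y=\int_{1/2}^1v_t\,dt$ lies in $K$. For every $y\in K$ we have $|\Pi_Kz|^2\ge2\langle z,y\rangle-|y|^2$. Take $z=-\beta_1$, which is standard Gaussian, and $y=Y$. Since $c$ is nondecreasing and $c-a$ is constant,

$$\begin{aligned}
\Delta&\ge2\int_{1/2}^1\!\int_0^tc(s)\,ds\,dt-2\int_{1/2}^1(1-t)\,a(t)\,dt\\
&=\int_0^{1/2}c(t)\,dt+2\int_{1/2}^1(1-t)\big(c(t)-a(t)\big)\,dt\\
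&\ge\frac{c(0)}2+\frac{c(0)-a(0)}4 .
\end{aligned}$$

Let $\nu_\varepsilon$ be the probability measure with density proportional to $\phi_\varepsilon(z)e^{-|z|^2/2}$. Then $v_0$ is the mean of $\nu_\varepsilon$, and $H_0=I-\operatorname{Cov}(\nu_\varepsilon)$. Let $\varepsilon\to0$. Dominated convergence gives $a(0)\to|b|^2$ and $c(0)\to k-\operatorname{tr}\operatorname{Cov}(\mu_0)$. The latter equals $|b|^2$ by (17). Thus $\Delta\ge|b|^2/2$.

**The bounds (11).** We have $Q(x)/\alpha=e^{-|x|^2/2}\int e^{\langle x,z\rangle}d\mu_0(z)$, so Jensen's inequality gives the lower bound. By Prékopa's theorem, $\log Q$ is concave. Its gradient at $0$ is $b$, which gives the upper bound.

**Optimality of $\frac12$.** Consider the cone

$$C=\big\{(t,y,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^j:\ \sqrt{j/N}\,|y|\le t,\ \ |w|\le\eta t\big\}.$$

By symmetry, $b$ lies on the $t$-axis. Under $\mu_0$, the coordinate $t$ has density proportional to

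$$e^{-t^2/2}\;\mathbb P\big[\sqrt{j/N}\,\chi_N\le t\big]\;\mathbb P[\chi_j\le\eta t].$$

Let $\eta\to0$ and then $N\to\infty$. By dominated convergence, the limiting density is proportional to $t^je^{-t^2/2}\mathbf 1\{t>\sqrt j\}$, and

$$|b|\to\mathbb E\big[\chi_{j+1}\mid\chi_{j+1}>\sqrt j\,\big]=\sqrt j+O(1).$$

In the same limit, with $Z_0$ the first coordinate of $Z$,

$$\mathbb E\operatorname{dist}(Z,C)^2\to j+\mathbb E(\sqrt j-Z_0)_+^2\ge2j .$$

Letting $j\to\infty$ makes $|b|^2/\Delta$ approach $\frac12$. Each of these cones is a decreasing intersection of polyhedral cones, along which $b$ and $\Delta$ converge. So the same ratio is approached by finite populations. ∎

### A.6 Proof of Proposition 7

**(i)** Let $e_0,\dots,e_{k-1}$ be orthonormal. Take the gradients $\varepsilon e_0\pm e_i$ for $1\le i\le j$, and $e_0\pm\varepsilon e_i$ for $j<i<k$. They have rank $k$, and $e_0\in\operatorname{int}C$.

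The cone $K$ lies in the orthogonal sum of $\operatorname{span}(e_1,\dots,e_j)$ and a cone that shrinks to the ray $\mathbb R_+e_0$ as $\varepsilon\to0$. Statistical dimension is monotone under inclusion and additive over orthogonal sums. So $\limsup_{\varepsilon\to0}\Delta\le j+\frac12$.

Under equal weights, $\bar g$ is a positive multiple of $e_0$. With $r=|\bar g|/\sigma$,

$$P(\sigma)=\mathbb P\big[\,|Z_i|<\varepsilon(r+Z_0)\text{ for }1\le i\le j,\ \ \varepsilon|Z_i|<r+Z_0\text{ for }j<i<k\,\big].$$

Hold $r$ fixed and let $\varepsilon\to0$. Conditioning on $Z_0$ and using dominated convergence gives $(\varepsilon\sqrt{2/\pi})^{-j}P(\sigma)\to\mathbb E(r+Z_0)_+^j$. Hence

$$\frac{P(2\sigma)}{P(\sigma)}\to\frac{\mathbb E(r/2+Z_0)_+^j}{\mathbb E(r+Z_0)_+^j}.$$

The right side tends to $2^{-j}$ as $r\to\infty$. Choose $r$ large and then $\varepsilon$ small.

**(ii)** Choose $\theta\in(0,\pi/2)$ with $\cos^2\theta=\rho$, and let

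$$C_\theta=\{(t,y)\in\mathbb R\times\mathbb R^{k-1}:t\ge|y|\cot\theta\}.$$

For $Z=(t,y)$, the pair $(t,|y|)/\sqrt k$ tends to $(0,1)$ in $L^2$. So $k^{-1}\mathbb E\operatorname{dist}(Z,C_\theta)^2\to\cos^2\theta$. Approximating $C_\theta$ from outside by polyhedral cones, we obtain populations of rank $k$ with $C\supseteq C_\theta$ and $\Delta/k\to\rho$. Embed them in $\mathbb R^{k+2}$.

The Lipschitz field $V(t,y)=(|y|\cot\theta,\,y)$ takes values in $C_\theta\subseteq C$ and has divergence $k-1$. On the unit sphere,

$$\langle V(z),z\rangle=t|y|\cot\theta+|y|^2\ \le\ \frac{1+\sqrt{1+\cot^2\theta}}2=\frac{1+\sin\theta}{2\sin\theta}.$$

The bound is the top eigenvalue of this quadratic form in $(t,|y|)$. Apply Lemma 1 to $\frac{2\sin\theta}{1+\sin\theta}V$. It gives

$$\kappa\ \le\ k-(k-1)\frac{2\sin\theta}{1+\sin\theta}\ \le\ 1+\frac{k\rho}{(1+\sqrt{1-\rho})^2}.$$

Theorem 4 supplies the matching lower bound as $k\to\infty$.

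**(iii)** Take one client with gradient $e_1\in\mathbb R^2$, let $\zeta$ be uniform on the unit circle, and use the indicator that the client gains. For $\sigma\ge1$,

$$S(\sigma)=1-\frac1\pi\arccos\frac1\sigma .$$

Its right derivative at $\sigma=1$ is $-\infty$. So $\sigma^aS(\sigma)$ fails to be nondecreasing for every finite $a$. ∎
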